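# Universal designs for anisotropic kernel interpolation on irregular domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The design of a computer experiment is fixed before the kernel that will interpolate its outputs is known. We study what this costs on a domain that is only assumed to be a compact subset of $[-1,1]^d$ containing a cube of side $r$. We construct one design of $O(N\log^{d-1}N)$ points whose worst-case error is within a factor $O(\log^dN)$ of that of the best $N$-point design, simultaneously for all mixtures of axis-aligned Gaussian kernels. These include the usual anisotropic, product and additive kernels, with arbitrary ranges and smoothness. The constants depend on $d$ and $r$ only. For $d\ge2$, the exponent $d-1$ cannot be lowered uniformly over such domains, whatever power of $\log N$ is allowed in the error. For isotropic kernels with a radially nonincreasing spectral density, $O(N)$ points give the factor $4$. On a convex polytope, a maximin design needs on the order of $N^2$ points for that guarantee. Finally, if the anisotropy may have any direction, a bounded factor requires at least on the order of $N^{d-1}$ points on the ball.

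**Keywords:** computer experiments, kernel interpolation, Kriging, anisotropy, maximin designs, hyperbolic cross.

## 1 Introduction

A costly simulator computes a function $f:E\to\mathbb R$. It is run at the points of a finite nonempty design $X\subset E$, and $f$ is approximated by its kernel interpolator $s_{K,X}(f)$, which is also the Kriging predictor. The kernel $K$ is fitted to the runs, so it is unknown when $X$ is chosen. Throughout, $E\subset[-1,1]^d$ is compact and contains an axis-parallel cube $Q$ of side $r\le1$. Nothing is assumed about its boundary.

In the absence of a kernel, designs are selected by geometric criteria of two kinds.

- Exploratory criteria (Johnson et al., 1990) minimize $h_X=\sup_{y\in E}\min_{x\in X}\|y-x\|$ or maximize $\delta_X=\min_{x\ne x'\in X}\|x-x'\|$. The latter gives the maximin designs.
- Projection criteria protect against inputs of unequal importance (McKay et al., 1979; Joseph et al., 2015; He, 2017).

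Auffray, Barbillon and Marin (2010) noted that Latin hypercubes can degenerate when $E$ is not a hypercube. They proved that maximin designs satisfy $h_X\le\delta_X$, and deduced an error bound for radial kernels from Schaback (1995). Bounds of this type require a regular boundary and have kernel-dependent constants. They also leave out the kernel $\exp(-\sum_j\theta_j|x_j-y_j|^\nu)$ used in the application of that paper. The underlying question is whether one design can be nearly as good as the best design for whichever kernel is eventually fitted.

Let $\mathcal E(K,X)$ be the largest value of $\sup_E|f-s_{K,X}(f)|$ over the unit ball of the reproducing kernel Hilbert space $\mathcal H_K$. Let $e_N(K)$ be its infimum over designs of at most $N$ points. For $\lambda\ge1$, we call $X$ **$(N,\lambda)$-universal** for a class $\mathcal K$ if
$$\mathcal E(K,X)\le\lambda\,e_N(K)\qquad\text{for every }K\in\mathcal K .$$
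We prove the following results.

- **Axis-aligned anisotropy** (Theorem 4.1, the main result). For a class containing all mixtures of the kernels $\exp(-\sum_j\theta_j(x_j-y_j)^2)$, $\theta_j\ge0$, there is an $(N,C\log^dN)$-universal design of at most $CN\log^{d-1}N$ points, with $C=C(d,r)$. For $d\ge2$, the exponent $d-1$ is optimal on some disconnected domains depending on $N$ (Theorem 5.1).
- **Isotropy** (Theorem 3.1). For radially nonincreasing spectral densities, there is an $(N,4)$-universal design of at most $C_dr^{-d}N$ points.
- **Arbitrary directions** (Theorem 5.2). On the ball, $(N,\lambda)$-universality for Gaussian kernels of any direction, with a short-range term added, requires $c_dN^{d-1}/\lambda^2$ points.
- **Maximin designs** (Theorem 6.1). On a convex polytope, the size at which they become $(N,4)$-universal for the isotropic class is of order $N^2$.

We do not know whether the factor $\log^dN$ can be replaced by a constant. Our constants grow quickly with $d$, and we make no claim about small designs in practice.

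When $K$ is given, good designs are obtained by greedy selection (Santin and Haasdonk, 2017; Neumayer et al., 2026) or by maximizing a determinant (Neumayer and Ullrich, 2026). These designs depend on $K$. Among kernel-free designs, quasi-uniform ones have the optimal rate for each fixed isotropic Matérn kernel on a regular domain (Wendland, 2005; Tuo and Wang, 2020). Avron et al. (2019) gave a sampling distribution on an interval that is nearly optimal in $L^2$, with high probability, for each fixed spectral measure. Unknown anisotropy is treated on the torus by Temlyakov (2018) and by Adcock and Gupta (2026). Sparse grids (Bungartz and Griebel, 2004), from which we borrow the hyperbolic cross, need a product domain. We know of no earlier uniform-norm guarantee that holds for all these anisotropic kernels at once on a general domain.

Section 2 reduces universality to conditions that involve no kernel. Sections 3 and 4 give two algorithms that meet these conditions and prove that they stop. Section 5 shows the limits of the results on two examples, and Section 6 applies them to maximin designs.

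## 2 Error bounds for mixtures of kernels

We consider kernels $K(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\sigma(d\omega)$, where $\sigma$ is a finite symmetric positive measure. The letters $u,v,w$ denote real signed measures with finite support, and $\mathrm{Dir}_x$ is the Dirac mass at $x$. We write $v(g)=\int g\,dv$, $\hat v(\omega)=\int e^{\mathrm i\omega\cdot x}v(dx)$, and $\|v\|_1$ for the total variation. Set
$$\|v\|_K^2=\iint K\,dv\,dv=\int|\hat v|^2d\sigma,\qquad P_{K,X}(x)=\min_{\operatorname{supp}u\subset X}\|\mathrm{Dir}_x-u\|_K .$$
Then $P_{K,X}^2$ is the Kriging variance, and $\mathcal E(K,X)=\sup_EP_{K,X}$. We also use the average
$$I(K,Y)=r^{-d}\int_QP_{K,Y}(x)^2dx\ \le\ \mathcal E(K,Y)^2 .$$
The space of polynomials of total degree at most $n$ is $\mathcal P_n$, and $D_n=\binom{n+d}{d}$ is its dimension.

**Definition 2.1.** For $R\in[0,\infty)^d$, let $K_R^\square$ be the kernel whose spectral measure is the uniform probability on $\prod_j[-R_j,R_j]$. For $R\ge0$, let $K_R^\circ$ correspond in the same way to the centered ball of radius $R$. The classes $\mathcal K_{\rm ax}$ and $\mathcal K_{\rm iso}$ consist of the mixtures $\int K_R^\square\varpi(dR)$ and $\int K_R^\circ\varpi(dR)$, where $\varpi$ is a finite positive measure.

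The class $\mathcal K_{\rm iso}$ contains every kernel with a radially nonincreasing spectral density. A centered Gaussian law on $\mathbb R$ is a mixture of centered uniform laws, so $\mathcal K_{\rm ax}$ contains all mixtures of axis-aligned Gaussian kernels. In particular it contains:

- the generalized exponential kernels, for $0<\nu\le2$;
- the Matérn and rational quadratic kernels with one range per input, in elliptical or product form;
- sums of such kernels, each depending on any subset of the inputs.

**Lemma 2.1.** *Let $K=\int K_R\,\varpi(dR)$ be one of these mixtures. Suppose that for each $x\in E$ there is a measure $w_x$ on $X$ such that*
$$\|\mathrm{Dir}_x-w_x\|_{K_R}^2\le\lambda^2I(K_R,Y)$$
*for all $R$ and all designs $Y$ with $|Y|\le N$. Then $\mathcal E(K,X)^2\le\lambda^2I(K,Y)$ for all such $Y$. In particular, $\mathcal E(K,X)\le\lambda e_N(K)$.*

**Proof.** For every $v$ we have $\|v\|_K^2=\int\|v\|_{K_R}^2\varpi(dR)$. Taking minima gives $P_{K,Y}^2\ge\int P_{K_R,Y}^2\,\varpi(dR)$. It remains to integrate the hypothesis in $R$. $\square$

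We first bound $I$ from below. The use of the smallest eigenvalue of a kernel matrix is classical (Narcowich and Ward, 1991; Schaback, 1995). For a vector $m$ of positive integers, let $G_m=\prod_j\{lr/m_j:0\le l<m_j\}$. Let $\gamma(K,m)$ be the smallest eigenvalue of the matrix $K[G_m,G_m]$.

**Lemma 2.2.** *If $|Y|\le N$, then $I(K,Y)\ge(1-N/|G_m|)\,\gamma(K,m)$.*

**Proof.** Let $K^Y(x,y)$ be the scalar product of the projections of $K(x,\cdot)$ and $K(y,\cdot)$ on the span of the $K(z,\cdot)$, $z\in Y$. The kernel $K^Y$ has rank at most $N$. The kernel $K-K^Y$ is positive semidefinite, with diagonal $P_{K,Y}^2$.

On any translate of $G_m$, the matrix of $K^Y$ has a null space of dimension at least $|G_m|-N$. Hence the trace of the matrix of $K-K^Y$ is at least $(|G_m|-N)\gamma(K,m)$. Average this inequality over the translates of $G_m$ that partition $Q$ up to a null set. $\square$

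Put $\kappa=25/r$. For a positive integer $m$ and a real $R\ge0$, define
$$\ell(m,R)=(m-1)\log^+(\kappa m/R),$$
with $\ell(1,0)=0$ and $\ell(m,0)=\infty$ for $m\ge2$. It is nondecreasing in $m$ and tends to infinity with $m$.

**Lemma 2.3.** $\gamma(K_R^\square,m)\ge2^{-d}\exp\big(-2\sum_j\ell(m_j,R_j)\big)$.

**Proof.** The matrix is a Kronecker product, so we may take $d=1$. The case $R=0$ is trivial. Let $\beta=rR/m>0$. For $a\in\mathbb R^m$ and $g(z)=\sum_{l<m}a_lz^l$, the quadratic form of the matrix is
$$q=\beta^{-1}\int_0^\beta|g(e^{\mathrm i\theta})|^2d\theta .$$
The integrand has mean $\|a\|^2$ on each interval $[k\pi,(k+1)\pi]$. Thus $q\ge\|a\|^2/2$ when $\beta\ge\pi$.

Suppose $\beta<\pi$. Take $z_l=e^{\mathrm i(\theta_0+l\beta/m)}$ for $0\le l<m$, with $\theta_0\in[0,\beta/m]$. Then $|z_l-z_k|\ge2\beta|l-k|/(\pi m)$. Lagrange's formula and the inequality $m^{m-1}/(m-1)!\le e^{m-1}$ give
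$$\|a\|\le\max_{|z|=1}|g(z)|\le\sum_l\frac{(\pi m/\beta)^{m-1}|g(z_l)|}{l!\,(m-1-l)!}\le\Big(\frac{2\pi e}{\beta}\Big)^{m-1}\Big(\sum_l|g(z_l)|^2\Big)^{1/2}.$$
Squaring and averaging over $\theta_0$ yields $\|a\|^2\le m(2\pi e/\beta)^{2(m-1)}q$. Since $m\le2^{m-1}$ and $2\sqrt2\pi e<25$, we get $q\ge(\beta/25)^{2(m-1)}\|a\|^2$. Finally, $\beta/25=R/(\kappa m)$. $\square$

The upper bounds rely on the following norm.

**Definition 2.2.** The *partition norm* of $v$ is given by $\|v\|_*^2=\sup\sum_Bv(B)^2$. The sum is over the cells $B$ of a product of $d$ partitions of $\mathbb R$ into intervals, and the supremum is over all such products.

Clearly $\|v\|_*\le\|v\|_1$. Restricting $v$ to a product of intervals does not increase $\|v\|_*$, because the nonempty intersections of the cells with that product are cells of another product partition.

**Lemma 2.4.** *(a) For every $R$, $\|v\|_{K_R^\square}\le3^{d/2}\|v\|_*$.*

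*(b) Let $n_1,\dots,n_d\ge1$. Suppose that $v$ is supported in $[-1,1]^d$ and annihilates $x^\alpha$ whenever $\alpha_j<n_j$ for all $j$. Then, with $\varepsilon_j=2R_j^{n_j}/n_j!$,*
$$\|v\|_{K_R^\square}\le3^{d/2}\|v\|_*\Big(\prod_j(1+\varepsilon_j)-1\Big).$$

**Proof.** (a) Partition the $j$th axis into intervals of length $2/R_j$, with a uniform random shift, independently for each $j$. Use the trivial partition if $R_j=0$. Two points share a cell with probability
$$\Lambda(x,y)=\prod_j(1-R_j|x_j-y_j|/2)_+ .$$
Hence $\|v\|_\Lambda^2=\mathbb E\sum_Bv(B)^2\le\|v\|_*^2$. For $R_j>0$, the $j$th factor of $\Lambda$ has spectral density
$$\frac1{\pi R_j}\Big(\frac{\sin(\omega/R_j)}{\omega/R_j}\Big)^2,$$
which is at least $1/(6R_j)$ on $[-R_j,R_j]$. Therefore $\|v\|_{K_R^\square}^2\le3^d\|v\|_\Lambda^2$.

(b) Let $\zeta_j(x_j)$ be the remainder of the Taylor expansion of $e^{\mathrm i\omega_jx_j}$ at $0$ to degree $n_j-1$. The measure $v$ annihilates $\prod_j(e^{\mathrm i\omega_jx_j}-\zeta_j)$, so
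$$|\hat v(\omega)|\le\sum_{\emptyset\ne S\subset\{1,\dots,d\}}\Big|v\Big(\prod_{j\in S}\zeta_j\prod_{j\notin S}e^{\mathrm i\omega_jx_j}\Big)\Big| .$$
Put $J_s=(s,\infty)$ for $s>0$ and $J_s=(-\infty,s)$ for $s<0$. For $|x_j|\le1$ and $|\omega_j|\le R_j$,
$$\zeta_j(x_j)=\int_{-1}^1\operatorname{sgn}(s)\zeta_j'(s)\mathbf 1_{J_s}(x_j)\,ds,\qquad|\zeta_j'(s)|\le\frac{R_j^{n_j}|s|^{n_j-1}}{(n_j-1)!}.$$
The last bound does not depend on $\omega$, and its integral is $\varepsilon_j$.

Insert these representations in the term indexed by $S$. Apply (a), with $R_j$ replaced by $0$ for $j\in S$, to the restriction of $v$ to $\{x:x_j\in J_{s_j},\ j\in S\}$. By Minkowski's inequality, the root mean square of this term over $\omega\in\prod_j[-R_j,R_j]$ is at most $3^{d/2}\|v\|_*\prod_{j\in S}\varepsilon_j$. Sum over $S$. $\square$

Let $L=\lceil\max(d,4e\kappa)\rceil$. Define the hyperbolic cross space
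$$V_N=\operatorname{span}\Big\{x^\alpha:\ \prod_j\big(1+\lfloor\alpha_j/L\rfloor\big)\le2N\Big\}.$$
At most $2N(1+\log2N)^{d-1}$ vectors of positive integers have product at most $2N$. Hence
$$\dim V_N\le2L^dN(1+\log2N)^{d-1},\qquad V_N\subset\mathcal P_{2dLN}.\tag{1}$$

**Proposition 2.1.** *If $v$ is supported in $[-1,1]^d$ and annihilates $V_N$, then for all $R$ and all $|Y|\le N$,*
$$\|v\|_{K_R^\square}^2\le2\cdot24^d\,\|v\|_*^2\ I(K_R^\square,Y).$$

**Proof.** If $R=0$, the left side vanishes. Otherwise let $m_j(t)=\max\{m:\ell(m,R_j)\le t\}$ for $t\ge0$. These are nondecreasing right-continuous step functions, and their product tends to infinity. Let $t$ be the smallest value for which $\prod_jm_j(t)\ge2N$. Lemmas 2.2 and 2.3 give
$$I(K_R^\square,Y)\ge2^{-d-1}e^{-2dt}.\tag{2}$$
If $t=0$, Lemma 2.4(a) concludes.

If $t>0$, put $m_j=\max\{m:\ell(m,R_j)<t\}$. By minimality of $t$, $\prod_jm_j<2N$. So $v$ satisfies the hypothesis of Lemma 2.4(b) with $n_j=Lm_j$. Moreover $\ell(m_j+1,R_j)\ge t>0$, which means that
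$$\Big(\frac{R_j}{\kappa(m_j+1)}\Big)^{m_j}\le e^{-t}.$$
Using $n!\ge(n/e)^n$ and $m_j+1\le2m_j$, we obtain
$$\varepsilon_j\le2\Big(\frac{eR_j}{Lm_j}\Big)^{Lm_j}\le2\Big(\frac{2e\kappa}{L}\Big)^{Lm_j}e^{-Lt}\le e^{-dt}.$$
Thus $\|v\|_{K_R^\square}\le3^{d/2}2^de^{-dt}\|v\|_*$. Compare this with (2). $\square$

For the isotropic class, put $m_N=\lceil(4N)^{1/d}\rceil$ and $n_N=\lceil16\pi e\,d^2m_N/r\rceil$.

**Proposition 2.2.** *Suppose that $v$ is supported in $[-1,1]^d$, annihilates $\mathcal P_{n_N}$ and has $\|v\|_1\le3$. Then $\|v\|_{K_R^\circ}^2\le16\,I(K_R^\circ,Y)$ for all $R$ and all $|Y|\le N$.*

**Proof.** Write $m=m_N$, $n=n_N$ and $\gamma=\gamma(K_R^\circ,(m,\dots,m))$. Lemma 2.2 gives $I(K_R^\circ,Y)\ge3\gamma/4$. Let $\tau=2\pi m/r$ and $R_0=4d^{3/2}\tau$.

Suppose $R\ge R_0$. For a measure $a$ on the grid, $|\hat a|^2$ has period $\tau$ in each variable, and its mean over a period cube is the sum of the squared weights of $a$. The period cubes that meet the ball of radius $R-\tau\sqrt d$ cover it and lie in the ball of radius $R$. Hence $\gamma\ge(1-\tau\sqrt d/R)^d\ge3/4$. It follows that $\|v\|_{K_R^\circ}^2\le9\le16\,I(K_R^\circ,Y)$.

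Suppose $s=R/R_0<1$. The uniform law on the ball dominates $d^{-d/2}$ times the uniform law on $[-R/\sqrt d,R/\sqrt d]^d$. Since $R/(\sqrt d\kappa m)=8\pi ds/25\ge s$, Lemma 2.3 gives $\gamma\ge(2\sqrt d)^{-d}s^{2dm}$. For $\|\omega\|\le R$, Taylor's formula gives
$$|\hat v(\omega)|\le3(\sqrt dR)^n/n!\le3(s/2)^n .$$
As $n\ge d^2m$, we get $\|v\|_{K_R^\circ}^2\le9\gamma\le12\,I(K_R^\circ,Y)$. $\square$

## 3 Computing universal designs for isotropic kernels

**Definition 3.1.** A design $X$ is *$n$-norming* if, for each $x\in E$, there is a measure $u_x$ on $X$ with $\|u_x\|_1\le2$ and $u_x(g)=g(x)$ for all $g\in\mathcal P_n$.

By the Hahn–Banach theorem, this is equivalent to $\max_E|g|\le2\max_X|g|$ on $\mathcal P_n$. Norming sets of size $O((n\log n)^d)$ exist on every compact set (Bloom et al., 2012). Dai and Prymak (2024) obtained $O(n^d)$ points on convex bodies. We need that size on our domains, as a tool, and give a short construction. Its stopping rule comes from the criterion of Bos and Vianello (2019), and its steps resemble those of Wynn (1970).

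Let $\phi_k$ be the vector of monomials of degree at most $k$. For a positive measure $\mu$ on $E$, write
$$M_k=\int\phi_k\phi_k^{\top}d\mu,\qquad\Phi_k(x,y)=\phi_k(x)^{\top}M_k^{-1}\phi_k(y).$$
Given $n\ge1$, set $p=2dn$ and $q=p+n$. Then $D_q/D_p\le(1+n/p)^d<2$.

---

**Algorithm 1.**

1. Let $\mu$ be the tensor Gauss–Legendre rule with $(q+1)^d$ nodes for the uniform probability on $Q$.
2. While some $x\in E$ satisfies $\Phi_q(x,x)>4\Phi_p(x,x)$, add to $\mu$ the mass $1/\Phi_q(x,x)$ at $x$.
3. By Carathéodory's theorem, replace $\mu$ by a positive measure on at most $D_{2q}$ of its atoms that has the same moments up to degree $2q$. Return its support.

---

Step 2 requires a search over $E$, as greedy Kriging designs do.

**Proposition 3.1.** *Algorithm 1 stops after at most $10qD_q\log(4/r)$ additions. It returns an $n$-norming design of at most $D_{2q}$ points.*

**Proof.** Consider
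$$\Psi(\mu)=D_q^{-1}\log\det M_q-D_p^{-1}\log\det M_p .$$
Order the monomials by degree, then lexicographically. Let $t_\alpha$ be the squared $L^2(\mu)$ distance from $x^\alpha$ to the span of the preceding monomials. Then $\det M_k=\prod_{|\alpha|\le k}t_\alpha$. Multiplication by $x_j$ preserves the order, and $|x_j|\le1$ on $E$. Hence $t_\alpha$ does not increase when $\alpha_j$ is increased by one, an observation that goes back to Zaharjuta (1975).

Let $\alpha$ be uniform on $\{|\alpha|\le k\}$ and put $\alpha_0=k-|\alpha|$. Increase by one a coordinate $j\in\{0,\dots,d\}$ chosen with probability $(\alpha_j+1)/(k+d+1)$. Each multi-index of degree at most $k+1$ is obtained with the same probability $(k+1)/((k+d+1)D_k)$. So the mean of $\log t_\alpha$ over $|\alpha|\le k$ is nonincreasing in $k$, and $\Psi(\mu)\le0$ at all times.

For the initial measure, the monic Legendre polynomials give
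$$t_\alpha=\prod_j\prod_{l=1}^{\alpha_j}\frac{(r/2)^2l^2}{4l^2-1}\in\big[(r/4)^{2|\alpha|},1\big],\qquad|\alpha|\le q .$$
Thus $\Psi\ge-2q\log(4/r)$ initially. An addition doubles $\det M_q$ and multiplies $\det M_p$ by less than $5/4$. It therefore increases $\Psi$ by at least
$$\frac{\log2-2\log(5/4)}{D_q}\ge\frac1{5D_q}.$$
This proves the bound on the number of additions.

Step 3 leaves $\Phi_p$ and $\Phi_q$ unchanged. With the final measure, define
$$u_x(dy)=\frac{\Phi_p(x,y)\Phi_q(x,y)}{\Phi_p(x,x)}\,\mu(dy).$$
If $g\in\mathcal P_n$, then $g\,\Phi_p(x,\cdot)\in\mathcal P_q$, and the reproducing property of $\Phi_q$ gives $u_x(g)=g(x)$. By the Cauchy–Schwarz inequality, $\|u_x\|_1^2\le\Phi_q(x,x)/\Phi_p(x,x)\le4$. $\square$

**Theorem 3.1.** *Every $n_N$-norming design is $(N,4)$-universal for $\mathcal K_{\rm iso}$. Algorithm 1 produces such a design with at most $C_dr^{-d}N$ points.*

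**Proof.** Apply Proposition 2.2 to $\mathrm{Dir}_x-u_x$, and then Lemma 2.1. The size is at most $D_{2(2d+1)n_N}$, and $n_N\le C_dN^{1/d}/r$. $\square$

## 4 A variant for anisotropic kernels

Proposition 2.1 asks for weights that reproduce $V_N$ and have a small partition norm. A $2dLN$-norming design $F$ provides such weights, but its size is of order $N^d$. We thin it by an exchange algorithm, driven by an auxiliary kernel built from the ranks of the coordinates in $F$.

Let $b$ be the smallest positive integer with $2^b\ge|F|$. In each coordinate, number the distinct values taken on $F$ by $0,1,\dots$ in increasing order. The set $\{0,\dots,2^b-1\}$ has $b+1$ dyadic partitions. Choosing one for each coordinate gives $(b+1)^d$ partitions of $F$ into *rank boxes*. Let $\Gamma(x,y)$ be the proportion of these partitions in which $x$ and $y$ share a box. Then $\Gamma(x,x)=1$. The matrix $\Gamma[F,F]$ is positive definite, because the finest partition separates the points.

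**Lemma 4.1.** *If $v$ is supported on $F$, then $\|v\|_*^2\le(2b(b+1))^d\|v\|_\Gamma^2$.*

**Proof.** We use the decomposition from the Rademacher–Menshov inequality. An interval of ranks is a disjoint union of at most $2b$ dyadic intervals. So the trace on $F$ of each cell $B$ of a product partition is a disjoint union of at most $(2b)^d$ rank boxes $B'$, and
$$v(B)^2\le(2b)^d\sum_{B'}v(B')^2 .$$
Different cells use different boxes. The sum of $v(B')^2$ over all boxes of all $(b+1)^d$ partitions equals $(b+1)^d\|v\|_\Gamma^2$. $\square$

Call $X\subset F$ *admissible* if every element of $V_N$ that vanishes on $X$ vanishes on $F$. For admissible $X$ and $y\in F$, set
$$\rho_X(y)=\min\big\{\|\mathrm{Dir}_y-w\|_\Gamma:\ \operatorname{supp}w\subset X,\ \ w(g)=g(y)\text{ for all }g\in V_N\big\}.$$
Thus $\rho_X^2$ is the universal Kriging variance with covariance $\Gamma$ and trend $V_N$.

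---

**Algorithm 2.**

1. Compute a $2dLN$-norming design $F$ by Algorithm 1, and set $X=F$.
2. Perform one of the following moves as long as one is possible:
   - add a point $y\in F$ with $\rho_X(y)>2$;
   - remove a point $x\in X$ such that $X\setminus\{x\}$ is admissible and $\rho_{X\setminus\{x\}}(x)<2$.
3. Return $X$.

---

At the end, the design is both separated and covering, like a maximin design. Here, however, the distance is measured from a point to the span of a set of points. The next proposition is an exchange version, with a trend, of the maximal volume argument of Neumayer and Ullrich (2026).

**Proposition 4.1.** *Algorithm 2 stops. Its output satisfies $\max_F\rho_X\le2$ and $|X|\le2\dim V_N$.*

**Proof.** Fix a basis of the restrictions of $V_N$ to $F$, with $D\le\dim V_N$ elements. Let $A_X$ be the matrix of its values on $X$. For admissible $X$ this matrix has rank $D$, so
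$$\Delta(X)=\left|\det\begin{pmatrix}\Gamma[X,X]&A_X\\A_X^{\top}&0\end{pmatrix}\right|>0 .$$
For $y\notin X$, the Schur complement formula gives $\Delta(X\cup\{y\})=\Delta(X)\rho_X(y)^2$. Each move therefore increases $4^{-|X|}\Delta(X)$ strictly. As $F$ is finite, the algorithm stops, and then $\max_F\rho_X\le2$.

Let $W$ be the space of measures on the final $X$ that annihilate $V_N$. Its dimension is $k=|X|-D$. If $v\in W$ gives a nonzero weight $v(x)$ to a point $x$, then $X\setminus\{x\}$ is admissible and
$$\|v/v(x)\|_\Gamma\ge\rho_{X\setminus\{x\}}(x)\ge2 .$$
Hence $v(x)^2\le\|v\|_\Gamma^2/4$ for all $v\in W$ and $x\in X$.

Take a Euclidean orthonormal basis $w_1,\dots,w_k$ of $W$ that diagonalizes $\|\cdot\|_\Gamma^2$, with eigenvalues $\gamma_l>0$. Maximizing $v(x)^2/\|v\|_\Gamma^2$ over $W$ gives $\sum_lw_l(x)^2/\gamma_l\le1/4$. Summing over $x$ gives $\sum_l1/\gamma_l\le|X|/4$. Also $\sum_l\gamma_l\le\operatorname{tr}\Gamma[X,X]=|X|$. By the Cauchy–Schwarz inequality, $k^2\le|X|^2/4$, that is, $|X|\le2D$. $\square$

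We can now prove the main result.

**Theorem 4.1.** *Let $E\subset[-1,1]^d$ be compact and contain an axis-parallel cube of side $r$. There is a constant $C=C(d,r)$ such that, for every $N\ge2$, the output $X$ of Algorithm 2 satisfies*
$$|X|\le CN\log^{d-1}N\qquad\text{and}\qquad\mathcal E(K,X)\le C\log^d(N)\,e_N(K)\quad\text{for all }K\in\mathcal K_{\rm ax}.$$

**Proof.** The size follows from (1) and Proposition 4.1. Since $|F|\le CN^d$, we have $b\le C\log N$. For $y\in F$, let $w_y'$ attain $\rho_X(y)$. By Lemma 4.1,
$$\|\mathrm{Dir}_y-w_y'\|_*\le2(2b(b+1))^{d/2}\le C\log^dN .$$
For $x\in E$, let $u_x$ be the norming weights on $F$. Define the measure $w_x=\sum_{y\in F}u_x(y)w_y'$ on $X$. Then
$$\mathrm{Dir}_x-w_x=(\mathrm{Dir}_x-u_x)+\sum_{y\in F}u_x(y)\,(\mathrm{Dir}_y-w_y').$$
Each term annihilates $V_N$. Since $\|u_x\|_1\le2$, we have $\|\mathrm{Dir}_x-w_x\|_*\le3+2C\log^dN$. Proposition 2.1 and Lemma 2.1 complete the proof. $\square$

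The weights $w_x$ involve no kernel. Hence the single linear predictor $x\mapsto w_x(f)$ attains the bound for all kernels of the class, without any parameter being estimated. By Lemma 2.1, the comparison also holds with the smaller quantity $\inf_{|Y|\le N}I(K,Y)^{1/2}$ in place of $e_N(K)$. Both remarks apply to Theorem 3.1 as well.

## 5 Two limiting examples

The first example shows that the power of the logarithm in the size of the design is optimal. It uses one layer of a sparse grid.

**Theorem 5.1.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. There are $c>0$ and $N_0$, depending only on $d$ and $\varepsilon$, with the following property. For $N\ge N_0$ and $1\le\lambda\le N$, there is a compact set $E$, with $[-1,0]^d\subset E\subset[-1,1]^d$, on which every $(N,\lambda)$-universal design for $\mathcal K_{\rm ax}$ has at least $c\lambda^{-\varepsilon}N\log^{d-1}N$ points.*

**Proof.** Let $m\ge d$ be an integer, to be chosen below. For a vector $k$ of positive integers with sum $m$, let $Z_k$ be the set of points of $(0,1)^d$ whose $j$th coordinate is an odd multiple of $2^{-k_j}$ for every $j$. Put
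$$Z=\bigcup_kZ_k,\qquad E=[-1,0]^d\cup Z .$$
Then $|Z|=\binom{m-1}{d-1}2^{m-d}$.

Let $z\in Z_k$. Every other point $y\in E$ satisfies $|y_j-z_j|\ge2^{-k_j}$ for some $j$. This is clear if $y\in Z_k$ or $y\in[-1,0]^d$. If $y\in Z_{k'}$ with $k'\ne k$, then $k_j'<k_j$ for some $j$, and $y_j$ is an even multiple of $2^{-k_j}$.

Set $s=\lceil d/\varepsilon\rceil$. Let $K_0$ have spectral density $(1+\|\omega\|^2)^{-s-1-d/2}$. This Matérn kernel is a mixture of Gaussian kernels. With $T_k=\operatorname{diag}(2^{k_j})$, the kernel $K_k(x,y)=K_0(T_kx,T_ky)$ belongs to $\mathcal K_{\rm ax}$.

Fix a smooth function $\psi$ with compact support in $(-1,1)^d$ and $\psi(0)=1$. The function $\psi(T_k(\cdot-z))$ vanishes on $E\setminus\{z\}$, and its norm in $\mathcal H_{K_k}$ does not depend on $k$ or $z$. So there is $c_1=c_1(d,s)>0$ such that
$$\mathcal E(K_k,X)\ge c_1\quad\text{whenever }Z_k\not\subset X.\tag{3}$$

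Now let $1/h$ be a positive integer. Divide $[-1,1]^d$ into $(2/h)^d2^m$ closed boxes with sides $h2^{-k_j}$. In each box that meets $E$, choose at most $D_s$ points of $E$ that maximize the absolute determinant of a basis of the restrictions of $\mathcal P_s$ to this part of $E$. By Cramer's rule, these points reproduce $\mathcal P_s$ there with weights of absolute value at most $1$.

In the variable $T_kx$, the corresponding error measure $v$ is supported in a cube of side $h$. Taylor's formula then gives
$$|\hat v(\omega)|\le(1+D_s)(\sqrt d\,h\|\omega\|)^s/s! .$$
The spectral measure of $K_0$ has a finite moment of order $2s$. Therefore
$$e_N(K_k)\le C_1h^s\quad\text{provided that}\quad D_s(2/h)^d2^m\le N,\tag{4}$$
where $C_1=C_1(d,s)$.

Choose $1/h=\lceil(2C_1\lambda/c_1)^{1/s}\rceil$, and take the largest $m$ allowed by (4). Then $2^m\ge cN\lambda^{-\varepsilon}\ge c\sqrt N$, so $m\ge d$ and $m\ge c\log N$ for large $N$. Also $\lambda e_N(K_k)<c_1$ for every $k$. By (3), a universal design contains all of $Z$. $\square$

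Taking $\lambda=\log^AN$ and $\varepsilon$ small shows that no power of $\log N$ in the error allows a smaller exponent than $d-1$.

The second example concerns rotated anisotropy. For a linear map $T$ on $\mathbb R^d$ with values in a Euclidean space, let $\mathcal G_T$ be the class of kernels
$$a\,e^{-\theta\|T(x-y)\|^2}+e^{-\theta'\|x-y\|^2},\qquad a,\theta,\theta'>0 .$$
For large $\theta'$, the second term acts as a nugget. Let $\mathcal P_n^T$ be the space of polynomials of degree at most $n$ in $Tx$.

**Lemma 5.1.** *Suppose that some design of at most $N$ points reproduces $\mathcal P_n^T$ at every point of $E$ with weights of total variation at most $2$. If $X$ is $(N,\lambda)$-universal for $\mathcal G_T$, then*
$$g(z)^2\le18\lambda^2\sum_{x\in X}g(x)^2\qquad\text{for all }g\in\mathcal P_n^T,\ z\in E .$$

**Proof.** We may assume $z\notin X$. Fix $\theta'$ so large that the matrix of the second term on $X\cup\{z\}$ has all eigenvalues at least $1/2$. Take $a=\theta^{-n-1/2}$ and let $\theta\to0$. Call the resulting kernel $K$ and its first term $K_1$.

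If $v$ is supported on $E$, annihilates $\mathcal P_n^T$ and has $\|v\|_1\le3$, then Taylor's formula gives $\|v\|_{K_1}^2=O(a\theta^{n+1})=o(1)$, uniformly in $v$. The second term of $K$ contributes at most $9$. Hence $e_N(K)\le3+o(1)$.

The expansion
$$e^{-\theta\|s-t\|^2}=e^{-\theta\|s\|^2}e^{-\theta\|t\|^2}\sum_\alpha\frac{(2\theta)^{|\alpha|}}{\alpha!}s^\alpha t^\alpha$$
shows that $f(x)=g(x)e^{-\theta\|Tx\|^2}$ has squared norm $O(\theta^{-n}/a)=o(1)$ in $\mathcal H_{K_1}$. Let $v=\mathrm{Dir}_z-u$ attain $P_{K,X}(z)$. The choice of $\theta'$ gives $\sum_{x\in X}u(x)^2\le2\|v\|_K^2$. Consequently,
$$|f(z)|\le|v(f)|+|u(f)|\le\Big(o(1)+\sqrt2\,\big(\textstyle\sum_{x\in X}f(x)^2\big)^{1/2}\Big)\|v\|_K .$$
Since $\|v\|_K\le\lambda(3+o(1))$ and $f\to g$ pointwise, the result follows. $\square$

We apply this lemma to powers of the Fejér kernel. For an integer $J\ge1$, define
$$F_J(\sin^2\varphi)=\Big(\frac{\sin J\varphi}{J\sin\varphi}\Big)^{2d+2}.$$
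This is a polynomial of degree $(d+1)(J-1)$ with $F_J(0)=1$. The inequalities $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ and $|\sin J\varphi|\le\min(1,J|\sin\varphi|)$ give
$$0\le F_J(s)\le\min\{1,(J^2s)^{-d-1}\}\ \text{ on }[0,1],\qquad F_J\ge(2/\pi)^{2d+2}\ \text{ on }[0,J^{-2}].\tag{5}$$

**Theorem 5.2.** *Let $E$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$. If $X$ is $(N,\lambda)$-universal for all the classes $\mathcal G_T$ with $Tx=\xi\cdot x$ and $\|\xi\|=1$, then $|X|\ge c_dN^{d-1}/\lambda^2$.*

**Proof.** We may assume $N\ge7$. Let $n=\lfloor(N-1)/6\rfloor$. Proposition 3.1 gives an $n$-norming design of $[-1,1]$ with at most $6n+1$ points. Placed on the diameter of direction $\xi$, it satisfies the hypothesis of Lemma 5.1.

Take $J=1+\lfloor n/(d+1)\rfloor\ge c_dN$ and $g_\xi(x)=F_J((1-\xi\cdot x)/2)$. The lemma at $z=\xi$ gives
$$1\le18\lambda^2\sum_{x\in X}g_\xi(x)^2 .$$
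Write $x=t\eta$ with $0\le t\le1$ and $\|\eta\|=1$. Then $1-\xi\cdot x\ge\|\xi-\eta\|^2/4$. By (5), the mean of $g_\xi(x)^2$ over $\xi$ in the sphere is at most $C_dJ^{-(d-1)}$. Averaging the displayed inequality over $\xi$ concludes. $\square$

For $d\ge3$, Theorem 4.1 therefore cannot be extended to arbitrary rotations of the kernels.

## 6 Application to maximin designs

As in Auffray et al. (2010), ties between maximin designs are broken by minimizing the number of pairs at distance $\delta_X$. Their Proposition 2.1 states that $h_X\le\delta_X$ for such a design. The lower bound below is an instance of the boundary instability of evenly spaced points studied by Platte et al. (2011).

**Theorem 6.1.** *Let $E$ be a convex polytope with nonempty interior, and let $X$ be a maximin design of $M\ge2$ points. There are constants $c,C>0$, depending only on $E$, such that:*

*(i) if $M\ge CN^2$, then $X$ is $(N,4)$-universal for $\mathcal K_{\rm iso}$;*

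*(ii) if $X$ is $(N,\lambda)$-universal for $\mathcal G_{\rm Id}\subset\mathcal K_{\rm iso}\cap\mathcal K_{\rm ax}$, then $M\ge cN^2/\lambda$.*

**Proof.** Comparison with a grid in $Q$ and a volume argument give
$$cM^{-1/d}\le\delta_X\le CM^{-1/d}.\tag{6}$$

(i) Let $\mathrm w$ be the minimal width of $E$. Markov's inequality on a convex body (Wilhelmsen, 1974) states that $\max_E\|\nabla g\|\le4n^2\mathrm w^{-1}\max_E|g|$ for $g\in\mathcal P_n$. Hence $X$ is $n$-norming as soon as $h_X\le\mathrm w/(8n^2)$. Since $h_X\le\delta_X$, this holds for $n=n_N$ when $M\ge CN^2$, by (6). Apply Theorem 3.1.

(ii) We may assume that $N$ is large. By Proposition 3.1, the hypothesis of Lemma 5.1 holds with $T=\mathrm{Id}$ and some $n\ge cN^{1/d}$. Choose $J\ge cn$ with $(d+1)(J-1)+1\le n$.

Let $z$ be a vertex of $E$. There is an affine function $s$ with
$$s(E)=[0,1],\qquad s(z)=0,\qquad s(x)\ge c_0\|x-z\|\ \text{ on }E .$$
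Let $x_1$ be a design point closest to $z$. Every other design point is at distance at least $\delta_X/2$ from $z$. Choose $s_0\in\{0,J^{-2}\}$ with $|s_0-s(x_1)|\ge J^{-2}/2$, and set
$$g(x)=F_J(s(x))\,\frac{s(x)-s(x_1)}{s_0-s(x_1)}\in\mathcal P_n .$$
Then $g(x_1)=0$. By (5), $g\ge(2/\pi)^{2d+2}$ at any point of $E$ where $s=s_0$. Moreover, the fraction is at most $3+2J^2s(x)$ in absolute value.

Suppose first that $c_0J^2\delta_X\ge2$. Then $J^2s(x)\ge1$ for $x\in X\setminus\{x_1\}$, and (5) gives $|g(x)|\le5(c_0J^2\|x-z\|)^{-d}$ at these points. At most $C2^{ld}$ design points lie within distance $2^l\delta_X$ of $z$, for $l\ge0$. Summing over dyadic shells, we get
$$\sum_{x\in X}g(x)^2\le C(J^2\delta_X)^{-2d}.$$
Lemma 5.1 now yields $\delta_X\le C\lambda^{1/d}J^{-2}$. This bound also holds when $c_0J^2\delta_X<2$. With (6), it gives $M\ge cJ^{2d}/\lambda\ge cN^2/\lambda$. $\square$

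Part (ii) uses only the lower bound in (6), so it applies to every family of quasi-uniform designs. The unfavorable kernel depends on $N$ and on the design, so there is no conflict with the optimal rates of these designs for a fixed Matérn kernel. What the theorem shows is that, on a convex polytope, a guarantee covering all isotropic kernels at once costs on the order of $N^2$ runs with a maximin design, against $O(N)$ runs with Algorithm 1.
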